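# Tight Bounds on the Size of Local Error Certificates for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An error bound for a stochastic shortest path problem is usually established by storing a few numbers with each state, such as its cost-to-go and steps-to-go, and testing an inequality for each action. We determine, up to constant factors, how many bits per state are needed by certificates that are checked one action at a time. For accuracy $\epsilon$ on $n$-state problems in which every policy takes at most $H$ expected steps, the answer is $\Theta(\log(H/\epsilon))$ when costs lie in $[-1,1]$. When costs lie in $[0,1]$, it is $\Theta(\min\{\log(H/\epsilon),\ \log n\cdot\log(n\log H/\epsilon)\})$. We also show that, at fixed relative accuracy, $O(\log^2 n)$ bits per state suffice for every problem with nonnegative costs and rational data of polynomial length, whatever its horizon, whereas negative costs can force $\Omega(n)$ bits. For nonnegative costs, we give a residual bound that needs no estimate of the steps-to-go.

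## Introduction

A planner that stops before convergence needs evidence that its policy is nearly optimal. For a stochastic shortest path (SSP) problem, a small Bellman residual is not enough, because the residual can be incurred again at every step. The classical bound therefore multiplies it by the expected number of steps to the goal (Bertsekas 2005). Hansen and Abdoulahi (2015) made this bound practical for positive costs. They then extended it to arbitrary costs by storing a steps-to-go estimate with each state (Hansen and Abdoulahi 2016).

Other approaches also rest on a few numbers per state. They include monotone upper bounds (McMahan, Likhachev, and Gordon 2005), interval iteration (Haddad and Monmege 2018), optimistic value iteration (Hartmanns and Kaminski 2020), and formally checked fixed-point certificates (Chatterjee et al. 2025). But the expected number of steps can be exponential in the number of states, and then these numbers must be very precise. Directed rounding keeps a floating-point computation sound (Hartmanns 2022), but cannot make its test succeed. We will see a 55-state problem on which no vector of double-precision numbers passes the steps-to-go test.

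Is this dependence on the horizon unavoidable, or could a better auxiliary function remove it? We answer the question for all certificates that attach a label to each state and are checked one action at a time. The answer depends on the cost structure. With costs of both signs, nothing improves on the steps-to-go approach by more than a constant factor. With nonnegative costs, an exponential improvement is possible. The ordinary Bellman inequalities then have nearly tight solutions in which each value is a sum of about $\log_2 n$ short floating-point numbers, for any horizon. We prove a matching lower bound that allows arbitrary labels and tests.

The closest earlier work is that of Asadi and Chatterjee (2026), who give polynomial-size certificates for Markov decision processes with succinctly represented discount factors. They scale the gaps between consecutive values by increasing factors and truncate them, which preserves convexity. We use the same device. Accumulating rounded gaps makes each value a sum of up to $n$ terms. We reduce this to a logarithmic number, prove that the resulting size is optimal, and show that negative costs rule out such a saving.

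Our model is a variant of proof labeling schemes (Korman, Kutten, and Peleg 2010), and our arguments draw on distance labeling (Gavoille et al. 2001; 2004). Labels of $\log^2 n$ bits have a precedent in parity games (Jurdziński and Lazić 2017; Czerwiński et al. 2019).

## Stochastic shortest path problem

Let $S$ be a set of at most $n$ non-goal states, with start state $s_0$. We merge the goal states into one absorbing, cost-free state, at which every value function is zero. Each state $i$ has a finite, nonempty action set $A(i)$. Action $a$ costs $g_i^a$ and leads to $j$ with probability $P_{ij}^a$. Sums over $j$ include the goal, and logarithms are to base 2.

A deterministic stationary policy $\mu$ is *proper* if it reaches the goal with probability 1 from every state. We write $J_\mu$ for its cost-to-go, $N_\mu$ for its expected steps-to-go, and $J^*$ for the optimal cost-to-go. As usual, we assume that some policy is proper and that every improper policy has infinite cost from some state. A problem has *horizon at most $H$* if $N_\mu(i)\le H$ for all $\mu$ and $i$.

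A real function $L$ is a *subsolution* if

$$L(i)\le g_i^a+\sum_j P_{ij}^aL(j)\qquad\text{for all } i\in S,\ a\in A(i). \tag{1}$$

A real function $U$ is a *supersolution for $\mu$* if

$$U(i)\ge g_i^{\mu(i)}+\sum_j P_{ij}^{\mu(i)}U(j)\qquad\text{for all } i\in S. \tag{2}$$

Bertsekas and Tsitsiklis (1991) show that $J^*$ solves Bellman's equation, that value iteration converges to it from any vector, and that a policy with a supersolution is proper. Iterating (1) and (2) therefore gives

$$L\le J^*\le J_\mu\le U. \tag{3}$$

## Error bounds

### Steps-to-go bounds

Let $P$ and $g$ be the transition matrix and cost vector of a policy $\mu$. Suppose that estimates $J$ and $N$ satisfy $g+PJ\le J+\bar c$ and $1+PN\le N+\bar n$, for scalars $\bar c\ge0$ and $0\le\bar n<1$. Then $N/(1-\bar n)$ is a supersolution for unit costs, and $J+\bar cN/(1-\bar n)$ is a supersolution for the actual costs. One backup of the latter gives the upper bound of Hansen and Abdoulahi (2016).

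To see the precision this requires, consider waiting for $n$ consecutive heads. State $i$ has unit cost and moves to $i+1$ or to $1$ with equal probability, where $n+1$ is the goal. Every supersolution satisfies $U(1)\ge U(2)+2$ and $U(2)\ge(1-2^{1-n})U(1)$. Hence

$$0<\frac{U(1)-U(2)}{U(1)}\le 2^{1-n}.$$

This ratio is unchanged by scaling. So a floating-point vector $N$ whose true residual is below 1 needs at least $n-1$ significant bits, which excludes double precision when $n=55$.

### Local certificates

A *certificate with $b$-bit labels* consists of a policy $\mu$, a $b$-bit label for each state, and a $b$-bit header. A *scheme* specifies how the header encodes an interval $[\underline v,\overline v]$, and supplies a test that is applied to every state-action pair $(i,a)$. The test may be any predicate of:

- the names $i$ and $a$, the cost $g_i^a$, and the distribution $P_{i\cdot}^a$;
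- whether $a=\mu(i)$; and
- the header, the label of $i$, and the labels of the successors of $i$ under $a$.

A certificate is *accepted* if all tests pass. The scheme is *sound* if acceptance implies

$$\underline v\le J^*(s_0)\le J_\mu(s_0)\le\overline v.$$

It is *$\epsilon$-accurate* on a class of problems if each of them has an accepted certificate with $\overline v-\underline v\le\epsilon\max\{1,|J^*(s_0)|\}$. A scheme may depend on the class and on $\epsilon$.

In a *Bellman scheme*, the label of $i$ encodes $L(i)$ and $U(i)$. The tests check (1) and (2), and check that the header equals the label of $s_0$. Such a scheme is sound for every SSP problem, by (3).

Our main result is the following.

**Theorem 1.** *Let $n\ge3$, $H\ge4$ and $0<\epsilon\le1/2$. For problems with at most $n$ states and horizon at most $H$, the least label length of a sound, $\epsilon$-accurate scheme is:*

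*(a) $\Theta(\log(H/\epsilon))$, if costs range over $[-1,1]$;*

*(b) $\Theta(f)$, if costs range over $[0,1]$, and also if all costs equal 1, where*

$$f=\min\left\{\log\frac H\epsilon,\ \ \log n\cdot\log\frac{n\log H}{\epsilon}\right\}.$$

*The constants are absolute. The upper bounds are attained by Bellman schemes. The lower bounds hold even if soundness is required only within the class.*

The upper bound in (a) follows from the steps-to-go idea, with the rounding error in the role of the residual.

**Lemma 1.** *Suppose costs lie in $[-1,1]$ and the horizon is at most $H$. Let $\tau$ be the largest power of two not exceeding $\epsilon/(8H)$. There are a subsolution $L$ and a supersolution $U$ for an optimal policy whose values are multiples of $\tau$ and lie within $\epsilon/4$ of $J^*$.*

*Proof.* Let $N^+=\max_\mu N_\mu$. Bellman's equation for the problem with all costs $-1$ gives $N^+(i)\ge1+\sum_jP_{ij}^aN^+(j)$ for every action. Thus $J^*-\tau N^+$ satisfies (1) with slack $\tau$, and $J^*+\tau N^+$ satisfies (2) with slack $\tau$ for an optimal policy. Round the first down and the second up to multiples of $\tau$. The slack absorbs the rounding, and both functions stay within $\tau(H+1)\le\epsilon/4$ of $J^*$. □

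Since $|J^*|\le H$, these values take $O(\log(H/\epsilon))$ bits.

## New bounds for nonnegative costs

### A bound without steps-to-go

For a function $J$ and a state-action pair, define the *rise* and the *fall* as

$$R_i^a=g_i^a+\sum_jP_{ij}^a\,(J(j)-J(i))^+,\qquad F_i^a=\sum_jP_{ij}^a\,(J(i)-J(j))^+.$$

The usual residual is their difference. Using their ratio removes the horizon from the bound. The next theorem is a residual counterpart of the relative perturbation bounds of O'Cinneide (1993) and Solan (2003).

**Theorem 2.** *Suppose costs are nonnegative, $J\ge0$, and $\kappa\ge1$.*

*(a) If $R_i^{\mu(i)}\le\kappa F_i^{\mu(i)}$ for all $i$, then $\mu$ is proper and $J_\mu\le\kappa^nJ$.*

*(b) If $F_i^a\le\kappa R_i^a$ for all $i$ and $a$, then $J^*\ge\kappa^{-n}J$.*

*Proof.* Let $0=x_0<x_1<\dots<x_m$ be the distinct values of $J$, so that $m\le n$.

For (a), define $U$ by keeping $x_0$ fixed and multiplying each gap $x_t-x_{t-1}$ by $\kappa^{m-t+1}$. At a state with value $x_t$, the rise of $U$ is at most $\kappa^{m-t}$ times that of $J$. The fall of $U$ is at least $\kappa^{m-t+1}$ times that of $J$. Thus $U$ is a supersolution for $\mu$, and $U\le\kappa^nJ$.

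For (b), divide the gaps by the same factors. At a state with value $x_t$, each rise is multiplied by at least $\kappa^{-(m-t)}$ and each fall by at most $\kappa^{-(m-t+1)}$. The result is a subsolution that is at least $\kappa^{-n}J$. □

The factor in (a) is exact. Take states $1,\dots,n$, with goal $0$ and $J(i)=i$. Each state moves down with probability $q=1/(1+\kappa)$ and otherwise moves up, except that state $n$ stays in place instead of moving up. State $n$ costs $\kappa q$ and the others cost nothing. Every rise is $\kappa$ times the fall, and $J_\mu(1)=\kappa^nJ(1)$.

In heuristic search, the cost bound in (a) can be applied to just the states reachable from $s_0$ under $\mu$, with $n$ replaced by their number. The proof gives a nonnegative $U$ that satisfies (2) on this closed set, and iterating (2) gives $J_\mu(s_0)\le U(s_0)$.

### Short certificates

Theorem 2 shows that it suffices to preserve the gaps between values to small relative error. We do this with unevaluated sums of floating-point numbers, a format familiar from exact geometric computation (Shewchuk 1997). A *$p$-bit float* is a signed binary number with $p$ significant bits and an integer exponent. Rounding to the nearest one, written $\mathrm{fl}(\cdot)$, has relative error at most $2^{-p}$.

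For $0<\epsilon\le1/2$, put

$$d=\lceil\log n\rceil+1,\qquad p=\lceil\log(4nd/\epsilon)\rceil,\qquad\gamma=1+\frac{\epsilon}{2n}.$$

**Lemma 2.** *Given $0=x_0<\dots<x_m$ with $m\le n$, there are numbers $0=y_0<\dots<y_m$ such that*

$$\gamma^{-1}\le\frac{y_t-y_{t-1}}{x_t-x_{t-1}}\le\gamma\qquad\text{for all }t.$$

*Each $y_t$ is a sum of at most $d$ floats of $p$ bits, and each summand is a difference of two of the $y$'s.*

*Proof.* Set $y_m=\mathrm{fl}(x_m)$ and bisect the index range recursively. Suppose $y_s$ and $y_t$ are placed and $t-s\ge2$. Let $r=\lfloor(s+t)/2\rfloor$, and let $\sigma=(y_t-y_s)/(x_t-x_s)$ be the slope of the interval. Place $y_r$ relative to the nearer endpoint:

$$y_r=\begin{cases}y_s+\mathrm{fl}(\sigma(x_r-x_s))&\text{if }x_r-x_s\le x_t-x_r,\\ y_t-\mathrm{fl}(\sigma(x_t-x_r))&\text{otherwise.}\end{cases}$$

The rounding error is at most $2^{-p}\sigma\min\{x_r-x_s,\ x_t-x_r\}$. So the slopes of *both* new intervals lie between $(1-2^{-p})\sigma$ and $(1+2^{-p})\sigma$.

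Counting the placement of $y_m$, there are at most $d$ levels, and each adds at most one summand. The final slopes lie between $(1-2^{-p})^d$ and its reciprocal, and $(1-2^{-p})^d\ge1-\epsilon/(4n)\ge\gamma^{-1}$. □

**Theorem 3.** *Suppose costs are nonnegative, $L\ge0$ is a subsolution, and $U$ is a supersolution for $\mu$. Then there are a subsolution $L'$ and a supersolution $U'$ for $\mu$ with*

$$e^{-\epsilon}L\le L'\le L,\qquad U\le U'\le e^\epsilon U,$$

*whose values are sums of at most $d$ floats of $p$ bits. The magnitude of each summand is within a factor of 2 of a positive difference between two values of the original function, counting the value 0 at the goal.*

*Proof.* By (3), $U\ge0$. Let $0=x_0<\dots<x_m$ be its distinct values. Multiply the $t$-th gap by $\gamma^{2(m-t)+1}$, and apply Lemma 2 to the resulting points to obtain $y_0,\dots,y_m$. Let $\psi$ be the piecewise linear function with $\psi(x_t)=y_t$ and slope 1 beyond $x_m$.

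The slope of $\psi$ on the $t$-th gap lies in $[\gamma^{2(m-t)},\gamma^{2(m-t)+2}]$. Hence $\psi$ is concave on $[0,\infty)$, with slopes in $[1,e^\epsilon]$. Write $g$ for the cost of $\mu(i)$ and $\mathbb E$ for expectation over its successor. Then

$$\psi(U(i))\ge\psi(g+\mathbb EU)\ge g+\psi(\mathbb EU)\ge g+\mathbb E\,\psi(U).$$

The second step uses $g\ge0$, and the third is Jensen's inequality. So we take $U'=\psi\circ U$.

For $L$, use the reciprocal factors. This gives a convex function $\phi$ with slopes in $[e^{-\epsilon},1]$. For every action,

$$\phi(L(i))\le\phi(g+\mathbb EL)\le g+\phi(\mathbb EL)\le g+\mathbb E\,\phi(L),$$

so we take $L'=\phi\circ L$. The claim about magnitudes holds because all slopes lie in $[1/2,2]$. □

The maps $\phi$ and $\psi$ do not depend on the transition probabilities, and neither $d$ nor $p$ depends on the horizon. For $n=10^6$ and $\epsilon=10^{-6}$, we have $d=21$ and $p=47$. Only the range of the exponents grows with the horizon.

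*Proof of the upper bound in Theorem 1(b).* Lemma 1 gives the first term of $f$. For the second, take $L$ and $U$ from that lemma and replace $L$ by $\max\{L,0\}$, which is still a subsolution. Apply Theorem 3 with $\epsilon/8$. Writing $v=J^*(s_0)$, the resulting interval has width at most

$$e^{\epsilon/8}(v+\epsilon/4)-e^{-\epsilon/8}(v-\epsilon/4)\le\epsilon\max\{1,v\}.$$

Each summand has magnitude between $\tau/2$ and $2(H+1)$, so its exponent takes $O(\log\log(H/\epsilon))$ bits. A label thus consists of $O(\log n)$ numbers of $O(\log(n\log H/\epsilon))$ bits each. □

The construction also applies without any assumption on the horizon, and in the presence of improper policies.

**Corollary 1.** *Consider any SSP problem with nonnegative costs whose costs and probabilities are rationals of at most $\lambda$ bits. It has a Bellman certificate with $U\le e^{2\epsilon}L$ at every state and labels of $O(\log n\cdot\log(n\lambda/\epsilon))$ bits. The certificate can be found in polynomial time.*

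*Proof.* Compute $J^*$ and an optimal policy by linear programming, and apply Theorem 3 with $L=U=J^*$. By Cramer's rule, the values of $J^*$ are rationals of $\mathrm{poly}(n,\lambda)$ bits. Their nonzero differences therefore have exponents of $O(\log(n\lambda))$ bits. □

Checking these certificates does not require long numbers either. To approximate a difference of two values, add its at most $2d$ terms exactly in order of decreasing magnitude, stopping when the remaining terms are negligible relative to the running sum. Rises and falls are then sums of nonnegative terms. They can be computed within a factor $e^{\delta}$, where $\delta=\epsilon/(4n)$, using $O(\log(n/\epsilon))$ significant bits.

A checker that verifies nonnegativity and tolerates a factor $e^{2\delta}$ in each comparison accepts the certificates above. By Theorem 2 with $\kappa=e^{4\delta}$, it is sound once each end of the interval is widened by a factor $e^\epsilon$.

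## Lower bounds

Most of the arguments below combine parts of accepted certificates for different problems. Each test sees an input that it has already accepted, but the combined problem has the wrong value.

### General costs

*Proof of the lower bound in Theorem 1(a).* Let $s_0$ move at no cost to $u$ or $v$ with equal probability. Each of these states reaches the goal with probability $1/(H-1)$ and otherwise stays in place. Their costs are $\alpha$ and $-\beta$. The horizon is $H$, and $J^*(s_0)=(H-1)(\alpha-\beta)/2$.

Let $\alpha=\beta$ range over the multiples of $3\epsilon/(H-1)$ in $[0,1]$. This gives at least $H/(4\epsilon)$ problems, each with an accepted interval inside $[-\epsilon,\epsilon]$. Suppose two of them share their header and all three labels. Taking $\alpha$ from one and $\beta$ from the other gives a problem that passes every test but has $|J^*(s_0)|>\epsilon$. Thus $2^{4b}\ge H/(4\epsilon)$. □

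The obstacle does not come from long numbers in the input.

**Proposition 1.** *Let $n=3m$ and $\epsilon\le1/2$. On $n$-state problems with one action per state, probabilities in $\{0,\frac12,1\}$ and costs in $\{-1,0,1\}$, every sound, $\epsilon$-accurate scheme has $b\ge n/9$.*

*Proof.* Use three paths $c_1,\dots,c_m$, $u_1,\dots,u_m$ and $v_1,\dots,v_m$, with $s_0=c_1$. Each state advances with probability $1/2$. Otherwise a $c$-state moves to $u_1$, a $u$-state to $v_1$, and a $v$-state to $c_1$. Advancing from $c_m$, $u_m$ and $v_m$ leads to the goal, $v_1$ and $c_1$, respectively.

For $\alpha,\beta\in\{0,1\}^m$, let $u_r$ cost $\alpha_r$, let $v_r$ cost $-\beta_r$, and let $c_r$ cost nothing. The expected number of visits to $u_1$ is $2^m-1$, so

$$J^*(s_0)=(2^m-1)\sum_r2^{1-r}(\alpha_r-\beta_r).$$

This is zero if $\alpha=\beta$ and has magnitude at least 1 otherwise. If $3b<m$, two problems with $\alpha=\beta$ have accurate certificates that agree on the header and on the labels of $u_1$ and $v_1$. Take the costs and labels of the $u$-path from the first, and everything else from the second. All tests pass, contradicting soundness. □

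### Unit costs

With unit costs there is no cancellation to exploit. Instead, we force the labels to resolve gaps at many nested scales. We also place many layers in series, so that small relative errors in the gaps multiply. The same construction gives a second result, which concerns a single policy and an arbitrary number format.

**Theorem 4.** *Let $n,H,\epsilon$ be as in Theorem 1, and let $\mathcal F$ be a set of at most $2^b$ reals. Suppose every unit-cost problem with one action per state, at most $n$ states and horizon at most $H$ has a supersolution $U=V/c$ with $U(s_0)\le(1+\epsilon)J^*(s_0)$, where $c>0$ and all values $V(i)$, $i\in S$, belong to $\mathcal F$. Then $b=\Omega(f)$.*

The steps-to-go test exhibits a supersolution of this form, with $V=N$ and $c=1-\bar n$.

**The construction.** Fix integers $h\ge1$ and $M\ge16$, and put

$$k=2^h,\quad\eta=\frac{2\epsilon}k,\quad n_0=k^2+k+1,\quad Q=\frac{128\,n_0^2\,e^{8\eta M}}\epsilon,\quad B=\frac Q4,\quad W=Q^{h+1}.$$

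There are $n_0$ states. They are $z_0=s_0,z_1,\dots,z_k$, together with $k$ *layers*, each a copy of $\{0,1\}^h$. Two states $v=w0\sigma$ and $u=w1\sigma$ in the same layer form a *mirror pair at $w$*.

A *table* $X$ assigns a symbol $X_{t,w}\in\{0,\dots,M-1\}$ to each layer $t\in\{1,\dots,k\}$ and each binary string $w$ of length less than $h$. Put $D_{t,w}=Q^{h-|w|}e^{8\eta X_{t,w}}$. Give the goal height 0, and give the other states the heights

$$x(z_t)=(2t+1)W,\qquad x(u)=2tW+\sum_{w:\ w1\text{ is a prefix of }u}D_{t,w}\quad\text{for $u$ in layer }t.$$

The terms with $|w|\ge j$ sum to at most $2e^{8\eta M}Q^{h-j}\le(\eta/2)Q^{h-j+1}$. Consequently, if $u$ and $v$ lie in layer $t$ and begin with $w1$ and $w0$, then

$$e^{-\eta}D_{t,w}\le x(u)-x(v)\le e^\eta D_{t,w},\qquad e^{-\eta}W\le x(z_t)-x(u)\le W. \tag{4}$$

The order of the heights does not depend on $X$, and any two heights differ by at least $Q/2$.

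For $x(j)<x(i)<x(l)$, define a unit-cost action $[j,i,l]$ at state $i$. It moves to $j$ with probability $B/(x(i)-x(j))$, moves to $l$ with probability $(B-1)/(x(l)-x(i))$, and otherwise stays. Both probabilities are at most $1/2$. At the top state, the unit-cost action $[j,z_k]$ moves to $j$ with probability $1/(x(z_k)-x(j))$ and otherwise stays.

Each action lowers the expected height by exactly 1. Every policy built from these actions is therefore proper and has steps-to-go $x$.

A *ladder* is a sequence $y_0,y_1,\dots,y_K$ of increasing height, where $y_0$ is the goal, $y_1=z_0$ and $y_K=z_k$. It uses the actions $[y_{r-1},y_r,y_{r+1}]$ and $[y_{K-1},y_K]$. The *slopes* of a function $U$ along the ladder are

$$\theta_r=\frac{U(y_r)-U(y_{r-1})}{x(y_r)-x(y_{r-1})}.$$

In particular, $\theta_1=U(s_0)/W$. On the ladder, inequality (2) reads

$$B\theta_r\ge1+(B-1)\theta_{r+1}\quad(r<K),\qquad\theta_K\ge1, \tag{5}$$

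with equality for the steps-to-go function.

**Lemma 3.** *Suppose $n\ge n_0$ and $H\ge2(2k+1)W$. Then $b\ge\frac18h\log M$ for (a) every sound, $\epsilon$-accurate scheme for the unit-cost class of Theorem 1, and (b) every set $\mathcal F$ as in Theorem 4.*

*Proof of (a).* Define a problem $\Pi_X$ for each table. For every mirror pair $(v,u)$ in layer $t$, it has the actions $[z_{t-1},v,u]$ and $[v,u,z_t]$. Thus each layer state has $h$ actions. Each $z_t$ has all the actions defined for it above. Fix an accepted, $\epsilon$-accurate certificate for each $\Pi_X$. Since $J^*(s_0)=W$, its header has $\underline v\ge(1-\epsilon)W$.

The *view* of a mirror pair $(v,u)$ at $w$ in layer $t$ consists of the header, the labels of $v$, $u$ and $z_t$, and the name of $\mu(u)$. Call the pair *loose* under $X$ if another table $X'$ gives the same view and has $X'_{t,w}<X_{t,w}$.

We claim that fewer than $k/2$ layers contain a loose pair. Suppose otherwise, and choose one loose pair from each such layer. For each chosen pair, replace the action $[v,u,z_t]$ of $\Pi_X$ by the action of the same name from the corresponding $\Pi_{X'}$. The test of this action receives exactly the input that it accepted in $\Pi_{X'}$. All other tests are unchanged, so the certificate is still accepted.

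By (4), a replacement multiplies the downward probability by some $\rho\ge e^{6\eta}$ and the upward probability by some $\rho'\le e^\eta$. The new action lowers the expected height $x$ by $B\rho-(B-1)\rho'\ge1$. Hence $x$ is a supersolution for every policy, and the modified problem remains in the class.

Now follow the ladder through all the $z_t$ and the chosen pairs, and let $\theta_r$ be the slopes of its steps-to-go function. We have $\theta_K=1$, and (5) holds with equality at unmodified states. At modified states,

$$B\rho\,\theta_r=1+(B-1)\rho'\,\theta_{r+1}.$$

All slopes are therefore positive. They satisfy $\theta_r\le\theta_{r+1}+1/B$ everywhere, and $\theta_r\le e^{-5\eta}\theta_{r+1}+1/B$ at the $k/2$ or more modified states. It follows that

$$\theta_1\le e^{-5\epsilon}+\frac{n_0}B\le\frac1{1+5\epsilon}+\frac\epsilon{32}\le1-1.3\,\epsilon. \tag{6}$$

The modified problem has $J^*(s_0)\le\theta_1W<\underline v$, contradicting soundness. This proves the claim.

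By averaging, some layer $t$ has no loose pair for at least half of all tables. Draw $X$ uniformly from those tables. The symbol $X_{t,w}$ is determined by the view of any mirror pair at $w$, since it is the least symbol compatible with that view.

Let $Z$ consist of the header and the label of $z_t$. Given $Z$, the symbols of layer $t$ have entropy at least $(2^h-1)\log M-1-2b$. The label and chosen action of a layer state together have entropy at most $b+\log h$. Lemma 4 in the appendix gives

$$b+\log h\ge\tfrac12(h\log M-1-2b).$$

Since $\log h+\frac12\le h\le\frac14h\log M$, we obtain $b\ge\frac18h\log M$.

*Proof of (b).* For each table, take the problem consisting of the single ladder through all $n_0$ states. Fix a supersolution $U=V/c$ as in Theorem 4. Its slopes satisfy (5) and $\theta_1\le1+\epsilon$. So the numbers $q_r=(1-1/B)^{r-1}(\theta_r-1)$ satisfy

$$\epsilon\ge q_1\ge\dots\ge q_K\ge0,\qquad0\le\theta_r-1-q_r\le\frac{2\epsilon n_0}B\le\frac\eta2.$$

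In at least half of the layers $t$, the sequence $q_r$ varies by at most $2\epsilon/k=\eta$ over the gaps between $z_{t-1}$ and $z_t$. There the slopes are at least 1 and differ by at most $3\eta/2$, so they agree within a factor $e^{3\eta/2}$. By (4), a mirror pair at $w$ in such a layer satisfies

$$e^{-5\eta/2}\,\frac{D_{t,w}}W\le\frac{V(u)-V(v)}{V(z_t)-V(u)}\le e^{7\eta/2}\,\frac{D_{t,w}}W.$$

Different symbols change $D_{t,w}$ by a factor of at least $e^{8\eta}$, so this ratio determines $X_{t,w}$.

Again, some layer has this property for at least half of the tables. Draw $X$ uniformly from them and apply Lemma 4 with $Z=V(z_t)$. This gives $b\ge\frac12(h\log M-1-b)$, which implies the claim. □

Part (a) also holds with short input numbers. Round each probability of moving to another state down to $O(\log(n_0/\epsilon))$ significant bits, and return the remainder to the self-loop. By Theorem 2, applied to one policy at a time, all steps-to-go change by a factor of at most $e^{\epsilon/20}$. This applies to both the original and the modified problems. The horizon stays below $H$, and (6) still gives a contradiction because $(1-1.3\epsilon)e^{\epsilon/10}<1-\epsilon$.

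*Proof of Theorem 4 and of the lower bound in Theorem 1(b).* It remains to choose the parameters. Put $\Lambda=(\log H)/220$, and let $h\ge0$ be the largest integer such that

$$h\,(h+\log(1/\epsilon))\le\Lambda\qquad\text{and}\qquad8^h\le n. \tag{7}$$

Suppose first that $h\ge1$. Let $T=\Lambda/h$, so that $T\ge h+\log(1/\epsilon)\ge2$, and let $M=\lceil4kT/\epsilon\rceil$. Then $n_0\le8^h\le n$ and $8\eta M\le66T$, which gives $\log Q\le105T$. Hence

$$\log\bigl(2(2k+1)W\bigr)\le h+3+105(h+1)T\le220hT=\log H.$$

Lemma 3 applies and yields

$$b\ge\tfrac18h\,\bigl(h+\log(1/\epsilon)+\log(\Lambda/h)\bigr). \tag{8}$$

If $h+1$ violates the first condition in (7), then $\Lambda<4h(h+\log(1/\epsilon))$. Since also $\log(1/\epsilon)\le\Lambda$, inequality (8) gives $b=\Omega(\log(H/\epsilon))$.

If $h+1$ violates the second condition, then $h\ge(\log n)/6$. We have $\log h\le3h/4$, and $\log\Lambda\ge(\log\log H)/9$ because $\Lambda\ge2$. So (8) gives $b=\Omega(\log n\cdot\log(n\log H/\epsilon))$.

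Finally, suppose $h=0$. Then $n<8$ or $\log H=O(\log(1/\epsilon))$, and in both cases $f=O(\log(\log H/\epsilon))$. Consider the one-state unit-cost problems whose values are the powers of $1+2\epsilon$ in $[1,H]$. There are at least $\max\{3,(\ln H)/(2\epsilon)\}$ of them. They need distinct headers, or distinct pairs $(V(s_0),c)$ in Theorem 4. Thus $b=\Omega(f)$ in this case too. □

## Comparison of certificates

Table 1 collects the consequences for fixed $\epsilon\le1/2$. Its last row uses $H=2^{\log^2n}$ and the remark after Lemma 3.

| Problems | Certificate | Bits per state |
|---|---|---|
| Unit costs, fair coins | Supersolution with one float per state | at least $n-1$ |
| Costs in $\{-1,0,1\}$, fair coins | Any local certificate | $\Omega(n)$ |
| Nonnegative costs, rational data of $\mathrm{poly}(n)$ bits | Bellman certificate with sums of floats | $O(\log^2n)$ |
| Unit costs, probabilities of changing state given as $O(\log n)$-bit floats | Any local certificate | $\Omega(\log^2n)$ |

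Table 1: Worst-case label lengths on $n$-state problems.

For nonnegative costs there is a threshold at $H=n^{\Theta(\log n)}$. Below it, the steps-to-go construction has optimal size. Above it, the optimal size stays at $\Theta(\log^2n)$ for all horizons up to $2^{\mathrm{poly}(n)}$. For general costs there is no such threshold.

The locality assumption matters. A checker with random access to a shared, sorted list of rounded gaps needs only one rank and one float per state, by Theorem 2. The extra factor of $\log n$ is the price of testing each action from the labels of its own state and successors.

## Conclusion

We have determined the optimal size of certificates for SSP problems that are checked one action at a time, as a function of the number of states, the horizon and the accuracy. A steps-to-go function is an optimal way to handle costs of both signs. For nonnegative costs, it can be replaced by a test on the ratio of rise to fall, and for long horizons the labels can be exponentially shorter.

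These results concern storing and checking a bound. They do not give a faster way to solve the problem, and we have not evaluated them experimentally. It remains open whether the lower bound in Theorem 1(b) holds for arbitrary labels when a test may inspect all the actions of a state together. Theorem 4 and the lower bounds for general costs are unaffected by this distinction, since they use one action per state.

## Appendix

The following lemma is an entropy version, with side information, of the counting argument that Gavoille et al. (2004) use for distance labels in trees. We write $\mathrm{Ent}$ for Shannon entropy.

**Lemma 4.** *Let $X=(X_w)$ be random symbols from an alphabet of size $M$, indexed by the binary strings of length less than $h$. Let $Z$ and $\ell_u$, for $u\in\{0,1\}^h$, be random variables with finite ranges. Suppose that:*

*(i) $\mathrm{Ent}(X\mid Z)\ge(2^h-1)\log M-\Delta$;*

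*(ii) $\mathrm{Ent}(\ell_u)\le\beta$ for every $u$; and*

*(iii) $X_w$ is determined by $(Z,\ell_{w0\sigma},\ell_{w1\sigma})$ whenever $|w|+|\sigma|=h-1$.*

*Then $\beta\ge\frac12(h\log M-\Delta)$.*

*Proof.* Let $X_j$ collect the symbols with $|w|=j$, and let $X_{<j}$ collect those with $|w|<j$. Define $\Delta_j\ge0$ by

$$\mathrm{Ent}(X_j\mid X_{<j},Z)=2^j\log M-\Delta_j.$$

By the chain rule and (i), $\sum_j\Delta_j\le\Delta$.

For a string $\sigma$ of length $h-j$, let $Y_\sigma$ be the tuple of all $\ell_{w\sigma}$ with $|w|=j$. Put

$$E_j=\max_{|\sigma|=h-j}\mathrm{Ent}(Y_\sigma\mid X_{<j},Z).$$

Then $E_0\le\beta$ by (ii). If $|\sigma|=h-j-1$, the tuple $Y_\sigma$ consists of $Y_{0\sigma}$ and $Y_{1\sigma}$. Together with $Z$, it determines $X_j$, by (iii). Therefore

$$\mathrm{Ent}(X_j\mid X_{<j},Z)+\mathrm{Ent}(Y_\sigma\mid X_{<j+1},Z)=\mathrm{Ent}(Y_\sigma\mid X_{<j},Z)\le2E_j.$$

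It follows that $E_{j+1}\le2E_j-2^j\log M+\Delta_j$. Divide by $2^{j+1}$ and sum over $j=0,\dots,h-1$ to obtain

$$0\le\frac{E_h}{2^h}\le\beta-\frac h2\log M+\frac\Delta2.\qquad\square$$

## References

Asadi, A., and Chatterjee, K. 2026. The computational complexity of concurrent stochastic games: Exact value and approximation. arXiv:2611.30447.

Bertsekas, D. 2005. *Dynamic Programming and Optimal Control, Vol. 1*. Athena Scientific, 3rd edition.

Bertsekas, D., and Tsitsiklis, J. 1991. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3):580–595.

Chatterjee, K.; Quatmann, T.; Schäffeler, M.; Weininger, M.; Winkler, T.; and Zilken, D. 2025. Fixed point certificates for reachability and expected rewards in MDPs. In *Proc. of TACAS*.

Czerwiński, W.; Daviaud, L.; Fijalkow, N.; Jurdziński, M.; Lazić, R.; and Parys, P. 2019. Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. In *Proc. of SODA*.

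Gavoille, C.; Katz, M.; Katz, N.; Paul, C.; and Peleg, D. 2001. Approximate distance labeling schemes. In *Proc. of ESA*.

Gavoille, C.; Peleg, D.; Pérennes, S.; and Raz, R. 2004. Distance labeling in graphs. *Journal of Algorithms* 53(1):85–112.

Haddad, S., and Monmege, B. 2018. Interval iteration algorithm for MDPs and IMDPs. *Theoretical Computer Science* 735:111–131.

Hansen, E., and Abdoulahi, I. 2015. Efficient bounds in heuristic search algorithms for stochastic shortest path problems. In *Proc. of AAAI*, 3283–3290.

Hansen, E., and Abdoulahi, I. 2016. General error bounds in heuristic search algorithms for stochastic shortest path problems. In *Proc. of AAAI*.

Hartmanns, A. 2022. Correct probabilistic model checking with floating-point arithmetic. In *Proc. of TACAS*.

Hartmanns, A., and Kaminski, B. 2020. Optimistic value iteration. In *Proc. of CAV*.

Jurdziński, M., and Lazić, R. 2017. Succinct progress measures for solving parity games. In *Proc. of LICS*.

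Korman, A.; Kutten, S.; and Peleg, D. 2010. Proof labeling schemes. *Distributed Computing* 22(4):215–233.

McMahan, H. B.; Likhachev, M.; and Gordon, G. 2005. Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees. In *Proc. of ICML*, 569–576.

O'Cinneide, C. 1993. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65:109–120.

Shewchuk, J. 1997. Adaptive precision floating-point arithmetic and fast robust geometric predicates. *Discrete & Computational Geometry* 18(3):305–363.

Solan, E. 2003. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability* 16(4):831–845.
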